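\documentclass[10pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lest}{\le_{\mathrm{st}}}

\begin{document}
\title{The Limits of Selective Fairness\\ over Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selective fairness lowers the Price of Fairness ($PoF$) of a wireless downlink by blocking some of its $K$ users and serving the others with an $\alpha$-fair scheduler. It has been claimed that admitting the strongest users is optimal whenever the channels are independent and stochastically ordered. We show that this is false, and we study what selection can achieve when at most $b$ users may be blocked. For independent channels, we characterize when one rate distribution can replace another without lowering total throughput, whoever else is in the cell. Under proportional fairness it must be a scaled-up copy. For rational $\alpha>1$, selection among independent ordered channels is NP-hard to approximate within any factor $2^{K^c}$, if rates may span an exponential range. For correlated channels we find, up to a constant depending on $\alpha$, the largest factor by which blocking $b\le K/4$ users can raise throughput. Under proportional fairness it is $\min\{b,\sqrt{b\rho}\}$, where $\rho$ bounds the ratio of mean rates. Our main result is that this factor is also the approximation threshold. Under the Exponential Time Hypothesis, for every rational $\alpha>0$ and with $b$ and $\rho$ scaling as fixed powers of $K$, no polynomial-time algorithm improves by a factor $K^{\epsilon}$ on the worst-case guarantee of blocking nobody.
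\end{abstract}

\section{Introduction}

A fair scheduler spends slots on users who make poor use of them, and the throughput lost in this way is the Price of Fairness ($PoF$) \cite{pof}. Destounis, Paschos and Gesbert \cite{DPG} proposed to recover it without modifying the scheduler. Under their \emph{selective fairness}, the base station admits at least $s_{\min}$ of its $K$ users, serves them $\alpha$-fairly, and chooses the admitted set to maximize total throughput. They argued that for independent, stochastically ordered channels it suffices to admit the strongest users. The argument assumes that a larger throughput region has a fair point with larger total throughput, and this step fails. Three questions are therefore open: when users can be ranked, how much blocking can gain, and how much of that gain an efficient algorithm can find. \emph{We answer the first exactly for independent channels. For general channels we show, under the Exponential Time Hypothesis (ETH), that the worst-case gain from blocking and the best polynomial-time approximation ratio have the same exponent.}

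We begin with independent channels. Call the replacement of one user by another \emph{safe} if it never lowers total throughput, whatever the other users are. Theorem~\ref{th:order} characterizes safe replacements by two families of inequalities. When the users form a chain of safe replacements, admitting the strongest is optimal. The condition is far more restrictive than stochastic dominance. For $\alpha=1$ it allows only a rescaling of the rates, and for $\alpha<1$ it allows no change at all. A better algorithm cannot close this gap when $\alpha>1$ is rational. Theorem~\ref{th:np} shows that it is then NP-hard to come within a factor $2^{K^c}$ of the optimum, for any constant $c$, even with independent ordered channels. The rates in these instances span an exponential range.

We then allow the channels of different users to be correlated, as the system model of \cite{DPG} does. Theorem~\ref{th:gain} bounds the gain from blocking $b$ users by an explicit function $\Psi$ of $\alpha$, $K$, $b$ and the spread of the mean rates. For $b\le K/4$ the bound is tight up to a constant depending on $\alpha$. Theorem~\ref{th:eth}, our main result, concerns the regime where $b$ and the spread scale as fixed powers of $K$. Assuming ETH, no polynomial-time algorithm can tell a cell where blocking removes almost all of the $PoF$ from one where every permitted selection loses a factor $\Psi/K^{\epsilon}$. For example, under proportional fairness with $5\%$ blocking, the best ratio is $K^{1/2\pm o(1)}$ for equal mean rates and $K^{1\pm o(1)}$ in general. The latter persists under subspace monotonicity, the sufficient condition proposed in \cite{DPG}.

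\subsection{Related work}

The $\alpha$-fair objectives come from \cite{kelly,mowalrand}, and the Gradient-Based Scheduler (GBS) attains them over fading channels \cite{vijay,stolyar}. The case where all rates are scaled copies of one distribution is the standard tractable model for proportional fair scheduling and its admission control \cite{borst,bonald}. Theorem~\ref{th:order} gives a converse: for $\alpha=1$, no other relation between two users ranks them in every cell. That extra capacity can lower the total throughput of a fair allocation was shown for wired networks by Tang, Wang and Low \cite{tang}.

Bertsimas, Farias and Trichakis \cite{pof,tradeoff} bound the $PoF$ over convex sets. For equal maximum utilities their worst-case loss factor has order $K^{\alpha/(1+\alpha)}$, and Theorem~\ref{th:gain} has this order when the mean rates are equal and $b$ is proportional to $K$. Like them, we start from the first-order optimality condition. We localize it to the blocked users, so that for $\alpha\le1$ the bound does not depend on $K$. The localization and Lemma~\ref{lem:comp} use the gross substitutes reasoning familiar from linear markets and monotone schedulers \cite{jain,ikm}.

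Hardness is known for admission control with latency constraints \cite{urllc} and for choosing the best equilibrium of a market with capped utilities \cite{bei}. We know of no published approximation threshold for selective fairness. Ours rests on Manurangsi's theorem on dense subgraphs \cite{manurangsi}. The reduction also uses the known link between dense subgraphs and small unions of sets \cite{cdm}, and a standard hitting construction that combines pairwise independence with expander walks \cite{goldreich}.

\section{System model}

\subsection{Wireless downlink}

A \emph{cell} has users $\cK=\{1,\dots,K\}$ and a random vector of nonnegative rates $(R_1,\dots,R_K)$. The vector takes finitely many values, called \emph{states}, and is i.i.d.\ over slots. Each mean $\bar R_k=\EE R_k$ is positive. The \emph{spread} of the cell is $\max_k\bar R_k/\min_k\bar R_k$.

A \emph{rule} observes the state and serves at most one user, possibly at random. The throughput of user $k$ is $\EE[R_k;\,k\text{ is served}]$. For $S\subseteq\cK$, let $\cX(S)$ be the convex set of throughput vectors of rules that serve only users in $S$. The maximum total throughput is $W=\EE\max_kR_k$.

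We write $R\lest R'$ if $\PP(R>t)\le\PP(R'>t)$ for all $t$. The channels are \emph{ordered} if the users can be numbered so that $R_K\lest\dots\lest R_1$.

\subsection{Efficiency and fairness}

Fix $\alpha\in(0,\infty)$, and let $g_\alpha(x)=x^{1-\alpha}/(1-\alpha)$, with $g_1=\log$. The \emph{fair point} $\boldsymbol x(S)$ is the unique maximizer of $\sum_{k\in S}g_\alpha(x_k)$ over $\cX(S)$. Its coordinates in $S$ are positive. Put $T(S)=\sum_{k\in S}x_k(S)$, so that admitting $S$ gives $PoF=1-T(S)/W$. With $b=K-s_{\min}$, the \emph{selection problem} of \cite{DPG} is
\begin{equation}\label{eq:sel}
T^*=\max\{T(S):\ S\subseteq\cK,\ |S|\ge K-b\}.
\end{equation}
An algorithm has \emph{ratio} $r$ if it always returns a feasible $S$ with $T(S)\ge T^*/r$. Inputs are rational and written in binary. Independent channels are given by their marginals, and general channels by a list of states and probabilities.

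The first-order condition says that $\boldsymbol x\in\cX(S)$ is the fair point exactly when
\begin{equation}\label{eq:foc}
\sum_{k\in S}y_kx_k^{-\alpha}\le\sum_{k\in S}x_k^{1-\alpha}\quad\text{for all }\boldsymbol y\in\cX(S).
\end{equation}
Thus the fair point is produced by a \emph{fair rule}, which always serves a user with the largest \emph{index} $R_kx_k^{-\alpha}$.

We will locate fair points by guessing them. Given a positive vector $\boldsymbol z$ of \emph{nominal throughputs}, call $R_kz_k^{-\alpha}$ the \emph{nominal index} of user $k$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $\boldsymbol y$ be the throughput vector of a rule that always serves a user of $S$ with the largest nominal index. Then for all $k\in S$,
\[
\min_{j\in S}\frac{y_j}{z_j}\le\frac{x_k(S)}{z_k}\le\max_{j\in S}\frac{y_j}{z_j}.
\]
\end{lemma}
\begin{proof}
Let $A$ be the set of users that minimize $x_k/z_k$. The true index of a user is its nominal index times $(x_k/z_k)^{-\alpha}$, and this factor is largest exactly on $A$. Suppose the given rule serves a user of $A$ at a positive rate in some state. In that state the fair rule must serve a user of $A$ with the same nominal index. Taking expectations gives
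$\sum_{k\in A}z_k^{-\alpha}x_k\ge\sum_{k\in A}z_k^{-\alpha}y_k$,
which implies the lower bound. For the upper bound, let $A$ be the set of maximizers and exchange the roles of the two rules.
\end{proof}

\section{Ranking users}

A cell satisfies \emph{subspace monotonicity} \cite{DPG} if its users can be numbered so that, for every $S$, some relabeling of coordinates maps $\cX(S)$ into $\cX(\{1,\dots,|S|\})$. Independent ordered channels have this property \cite[Lemma~1]{DPG}. Corollary~2 of \cite{DPG} concludes that a prefix $\{1,\dots,j\}$ solves \eqref{eq:sel}. However, a user with a better channel also competes for more slots, and the others may lose more than it gains. Section~\ref{sec:num} gives a three-user counterexample. We now find the condition under which a replacement never does harm.

\subsection{Safe replacements}

\begin{definition}[Safe replacement]
Let $R,R'$ be nonnegative rates with finite supports and positive means. We write $R\succeq_\alpha R'$ if, for every finite (possibly empty) set of other users, all channels being independent, the total fair throughput with an added user of rate $R$ is at least that with an added user of rate $R'$.
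\end{definition}

The other users may have any finitely supported rates.

\begin{theorem}\label{th:order}
For every $\alpha\in(0,\infty)$, we have $R\succeq_\alpha R'$ if and only if there is $\lambda\ge1$ such that, for all $t\ge0$,
\begin{align}
\PP(R>\lambda t)&\le\PP(R'>t),\label{eq:o1}\\
\EE[R;\,R>\lambda t]&\ge\lambda^{1/\alpha}\,\EE[R';\,R'>t].\label{eq:o2}
\end{align}
In that case the replacement lowers no user's throughput.
\end{theorem}

This and the remaining results are proved in the Appendix. To interpret the conditions, suppose the new user's throughput is $\lambda^{1/\alpha}$ times the old one's. Then \eqref{eq:o1} says that its index is no more competitive than before, and \eqref{eq:o2} says that it can still earn that throughput.

\begin{corollary}\label{cor:order}
\mbox{}
\begin{enumerate}
\item If the channels are independent and $R_1\succeq_\alpha\dots\succeq_\alpha R_K$, then a prefix solves \eqref{eq:sel} for every $b$.
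\item $R\succeq_1R'$ holds exactly when $R$ is distributed as $\lambda R'$ for some $\lambda\ge1$.
\item If $\alpha<1$, or if $R$ and $R'$ have the same peak rate, then $R\succeq_\alpha R'$ holds only when their distributions are equal.
\end{enumerate}
\end{corollary}

For $\alpha>1$ the order is larger than rescaling. Take ON/OFF channels with peak rates $r\ge r'$ and ON probabilities $p$ and $p'$. The replacement is safe exactly when
\[
(r'/r)^{1-1/\alpha}\,p'\le p\le p'.
\]
Raising the ON probability is therefore never safe.

\subsection{Hardness with ordered channels}

When prefixes fail, stochastic ordering might still help some other algorithm. For $\alpha>1$ it does not.

\begin{theorem}\label{th:np}
Fix a rational $\alpha>1$ and an integer $c\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for \eqref{eq:sel} has ratio $2^{K^c}$, even when the channels are independent and ordered.
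\end{theorem}

The reduction assigns one level of the index scale to each edge of a graph. Admitting both ends of an edge crowds that level and starves a user who depends on it. The starved user's index then rises in every state, and it displaces the user who carries almost all of the throughput. The rates and probabilities have polynomially many bits, but span an exponential range.

\section{Limits on optimizing the Price of Fairness}

From now on the channels may be correlated across users. The results of this section apply even when all mean rates are equal.

\subsection{The value of blocking}

For $1\le b<K$ and $\rho\ge1$, define
\[
N=\begin{cases}b,&\alpha\le1,\\ b^{1/\alpha}K^{1-1/\alpha},&\alpha\ge1,\end{cases}
\]
and
\begin{equation}\label{eq:psi}
\Psi=\begin{cases}
\min\{(N\rho)^{\frac{\alpha}{1+\alpha}},\ N^\alpha\},&\alpha\le1,\\[2pt]
\min\{(N\rho)^{\frac{\alpha}{1+\alpha}},\ N\rho^{1-1/\alpha}\},&\alpha\ge1.
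\end{cases}
\end{equation}

\begin{theorem}\label{th:gain}
Every cell with spread at most $\rho$ satisfies
\[
T^*\le4\Psi\,T(\cK).
\]
Conversely, there are constants $c_\alpha>0$ and $K_\alpha$ such that, for all $K\ge K_\alpha$, $1\le b\le K/4$ and $\rho\ge1$, some cell with spread at most $\rho$ satisfies $T^*\ge c_\alpha\Psi\,T(\cK)$.
\end{theorem}

Proportional fairness is again a boundary. For $\alpha\le1$, the harm that $b$ users can do is bounded in terms of $b$ alone. For $\alpha>1$ it grows with the size of the cell and with the spread.

\subsection{A family of extremal cells}\label{sec:cell}

One construction gives both the converse above and the hardness result below. Let
\[
\frac1\mu=\begin{cases}\lfloor\min\{\rho,N^\alpha\}\rfloor,&\alpha<1,\\ \lfloor\rho\rfloor,&\alpha\ge1,\end{cases}
\qquad M=\big\lceil(N^\alpha\mu)^{\frac1{1+\alpha}}\big\rceil .
\]
Put $\nu=\mu$ if $\alpha\le1$, and $\nu=\mu b/K$ if $\alpha>1$.

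Take any finite list of \emph{patterns}. With probability $1/2$ the channel is in a \emph{common} state. Otherwise it is in a state $(j,\pi)$, where $j\in\{1,\dots,M\}$ and the pattern $\pi$ are independent and uniform. There are three kinds of users, and all rates not listed are zero.
\begin{itemize}
\item There are $M$ \emph{strong users}. User $j$ has rate $2M$ in the states $(j,\pi)$.
\item There are at most $3b/2$ \emph{intruders}. Each one \emph{hits} a given set of patterns, say a fraction $\theta$ of the list. Its rate is $\nu$ in every state whose pattern it hits, and $2\mu-\nu\theta$ in the common state.
\item The rest are \emph{background users}, with rate $2\mu$ in the common state.
\end{itemize}
Strong users have mean rate $1$ and all others have mean rate $\mu$. Hence the spread is at most $\rho$. Also $W=M+\mu$.

\begin{lemma}\label{lem:cell}
Let $b\le K/4$, and let $K$ be large enough in terms of $\alpha$. Then $\mu\le C_\alpha M/\Psi$, where $C_\alpha$ depends only on $\alpha$. Suppose further that a feasible set $S$ contains a set $I$ of $s$ intruders, $1\le s\le b$, such that any $s/2$ or more of them together hit all but a fraction $1/\Psi$ of the patterns. Then
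\[
T(S)\le C_\alpha\,\frac bs\cdot\frac M\Psi.
\]
\end{lemma}

\subsection{The approximation threshold}

By Theorem~\ref{th:gain}, blocking nobody has ratio $4\Psi$. Our main result says that, in the worst case, efficient admission control does essentially no better. ETH \cite{ip} is the hypothesis that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$.

\begin{theorem}\label{th:eth}
Assume ETH. Fix rationals $\alpha>0$, $\beta\in(0,1]$, $\gamma\ge0$ and $c\in(0,1/4]$, and let $b=\lfloor cK^\beta\rfloor$ and $\rho=K^\gamma$. For every sufficiently small $\epsilon>0$, no polynomial-time algorithm, given a cell with spread at most $\rho$, distinguishes
\[
T^*\ge(1-\epsilon)W\qquad\text{from}\qquad T^*\le K^\epsilon\,W/\Psi .
\]
Consequently, for every $\epsilon>0$, no polynomial-time algorithm has ratio $\Psi/K^\epsilon$ on these cells.
\end{theorem}

The hard cells have a simple interpretation. A pattern is a set of active beams, and a typical intruder can be reached through either of two beams. The strong users keep their slots only if the admitted intruders are concentrated on few beams. Finding such intruders amounts to finding a dense subgraph.

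For proportional fairness, subspace monotonicity does not lower the threshold.

\begin{corollary}\label{cor:mono}
Assume ETH, and let $\alpha=1$ and $b=\lfloor cK\rfloor$ for a rational $c\in(0,1/4]$. For every $\epsilon>0$, no polynomial-time algorithm has ratio $K^{1-\epsilon}$ on the cells, of unrestricted spread, that satisfy subspace monotonicity with a given numbering.
\end{corollary}

\section{Numerical examples}\label{sec:num}

Small cells already show the failure of prefixes. Let users $1$ and $2$ have constant rates $10$ and $1$. Let user $3$ have rate $1$ with probability $1/10$, and rate $0$ otherwise. These channels are independent and ordered. For $\alpha\in\{1,2\}$, the fair rule serves user $3$ whenever it is admitted and ON. It divides the other slots among the constant-rate users in proportion to $R_k^{1/\alpha-1}$. This gives the following values.
\begin{center}
\begin{tabular}{c|ccc}
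$S$&$\{1,2\}$&$\{1,2,3\}$&$\{1,3\}$\\ \hline
$T(S)$, $\alpha=1$&$5.50$&$5.05$&$9.10$\\
$T(S)$, $\alpha=2$&$3.16$&$2.95$&$9.10$
\end{tabular}
\end{center}
With $s_{\min}=2$, the right user to block is the middle one.

The loss grows with the quota. Let $\alpha=1$ and $s_{\min}=s$. Take one user of constant rate $1$, then $s-1$ users of constant rate $\eta$, and then $s-1$ independent users that have rate $\eta$ with probability $\eta$ and rate $0$ otherwise. Constant-rate users receive equal time, so every feasible prefix has $T\le1/s+\eta$. Blocking the middle group gives $T\ge1-s\eta$. The ratio of these bounds tends to $s$ as $\eta\to0$.

\section{Conclusions}

With independent channels, one user outranks another in every cell exactly when \eqref{eq:o1}--\eqref{eq:o2} hold, and stochastic ordering is not a substitute for this condition. With correlated channels, blocking can raise throughput by a factor of order $\Psi$. Under ETH, and in the polynomial regimes of Theorem~\ref{th:eth}, the same factor is the approximation threshold up to $K^{\epsilon}$.

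These are worst-case results for a hard quota and finite $\alpha$. They do not conflict with the gains simulated in \cite{DPG} for Rayleigh fading. They also do not cover the probabilistic service guarantee of that paper, or approximation for independent channels with $\alpha\le1$. Whether $\mathrm P\ne\mathrm{NP}$ suffices for Theorem~\ref{th:eth} is not settled here.

\appendix

\begin{IEEEproof}[Proof of Theorem \ref{th:order}]
\emph{Sufficiency.} Consider the fair rule of a cell that contains the user $R'$. Let $\xi$ be this user's throughput, and let $P$ be the largest index among the other users, with $P=0$ if there are none. If $r>0$ is a value of $R'$, let $a(r)$ be the probability that the user is served given $R'=r$. For other $r>0$ put $a(r)=\PP(P\le r\xi^{-\alpha})$, and put $a(0)=0$. By independence, for $r>0$,
\[
\PP(P<r\xi^{-\alpha})\le a(r)\le\PP(P\le r\xi^{-\alpha}).
\]
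Hence $a$ is nondecreasing. Also $\xi=\EE[R'a(R')]$.

Now replace $R'$ by $R$. Give the new user the nominal throughput $\lambda^{1/\alpha}\xi$, so that its nominal index is $(R/\lambda)\xi^{-\alpha}$. Give the others their old throughputs as nominal values. By \eqref{eq:o1}, a rule that observes $R$ can sample a copy of $R'$ with $R'\ge R/\lambda$, independently of the other channels. Run the old fair rule on this copy. If it picks one of the other users, serve that user. Otherwise serve a user with the largest nominal index, breaking ties in favor of the new user.

This rule always serves a largest nominal index, and each of the other users gets at least its old throughput. Condition on $R/\lambda=r>0$ and on $R'$. The new user is served with probability $a(r)$ if $R'=r$, and with probability $\PP(P\le r\xi^{-\alpha})\ge a(r)$ if $R'>r$. On the finitely many values of $R/\lambda$ and $R'$, the function $a$ is a nonnegative combination of indicators $\mathbf 1\{r>t\}$ with $t\ge0$. So by \eqref{eq:o2} the new user gets at least
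\[
\EE[R\,a(R/\lambda)]\ge\lambda^{1/\alpha}\,\EE[R'a(R')]=\lambda^{1/\alpha}\xi.
\]
By Lemma~\ref{lem:comp}, every fair throughput in the new cell is at least its nominal value. Since $\lambda\ge1$, no throughput decreases.

\emph{Necessity, step 1.} Assume $R\succeq_\alpha R'$ and fix the other users. Let $\Lambda$ and $\Lambda'$ be the largest index in the cell with $R$ and in the cell with $R'$, respectively. We claim that
\begin{equation}\label{eq:top}
\Lambda\lest\Lambda'.
\end{equation}
If not, there is $p>0$, different from every index value in both cells, with
$\Delta=\PP(\Lambda'<p)-\PP(\Lambda<p)>0$.

Take $\kappa>0$ small and $z$ large, and put $q=\kappa\min\{1,z^{1-\alpha}\}$. Choose $q'\in(0,\kappa]$ so that $z^{1-\alpha}/q'$ exceeds $p$ and is more than twice every index value. Add to both cells an independent \emph{probe} user. Its rate is $pz^\alpha$ with probability $q$, is $z/q'$ with probability $q'$, and is $0$ otherwise.

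In either cell, take the old fair throughputs and $z$ as nominal values. Follow the old fair rule unless the probe has the strictly largest nominal index. Under this rule, all ratios of throughput to nominal throughput lie in $[1-2\kappa,1+\kappa p]$. By Lemma~\ref{lem:comp} the same holds at the new fair point. We may therefore fix $\kappa$, independently of $z$, so that each positive index value of the probe compares with the indices of the other users exactly as the nominal values do.

The fair throughput of the probe is then exactly $z+qpz^\alpha\PP(\Lambda<p)$ in the first cell and $z+qpz^\alpha\PP(\Lambda'<p)$ in the second. The second exceeds the first by $\kappa p\Delta\min\{z^\alpha,z\}$, which tends to infinity with $z$. The throughputs of all other users stay bounded. This contradicts $R\succeq_\alpha R'$ and proves \eqref{eq:top}.

\emph{Step 2.} With no other users, the definition gives $\EE R\ge\EE R'$, and \eqref{eq:top} gives $R\lest\lambda_0R'$ for $\lambda_0=(\EE R/\EE R')^\alpha\ge1$. Suppose $\alpha\le1$. Then
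$\EE R=\lambda_0^{1/\alpha}\EE R'\ge\EE[\lambda_0R']$.
Hence $R$ is distributed as $\lambda_0R'$ and $\lambda_0^{1/\alpha}=\lambda_0$, so \eqref{eq:o1}--\eqref{eq:o2} hold with $\lambda=\lambda_0$.

\emph{Step 3.} Suppose $\alpha>1$. Let $\lambda$ be the least number with $R\lest\lambda R'$. By step 2 it exists and is at least $1$, and it satisfies \eqref{eq:o1}. Fix $\eta\in(0,1)$ and a number $t>0$ that is not a value of $R'$ or $R/\lambda$. Put
\[
h(r)=\eta+(1-\eta)\mathbf 1\{r>t\},\qquad \xi'=\EE[R'h(R')],
\]
and $p=t(\xi')^{-\alpha}$. Let the only other user be a \emph{rival}. Its rate is $1$ with probability $z$, is $pz^\alpha$ with probability $(1-z)(1-\eta)$, and is $0$ otherwise. Let $z\to0$.

In both cells the rival's throughput is at most $z+pz^\alpha=(1+o(1))z$, so its index at rate $1$ tends to infinity. The other user is served whenever it alone has a positive rate, so its throughput stays bounded away from zero and its index stays bounded. Thus the rival is eventually always served at rate $1$. Its throughput is $(1+o(1))z$, and its index at rate $pz^\alpha$ tends to $p$.

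By Lemma~\ref{lem:comp} with nominal values $(\xi',z)$, the throughput of $R'$ tends to $\xi'$. Along a subsequence, the throughput of $R$ tends to some $\xi>0$. Let $Q$ be independent of $R$ and $R'$, equal to $p$ with probability $1-\eta$ and to $0$ otherwise. Passing to weak limits in \eqref{eq:top} gives
\[
\max\{R\xi^{-\alpha},Q\}\lest\max\{R'(\xi')^{-\alpha},Q\}.
\]
The distribution function of $Q$ is positive on $[0,\infty)$, so we may divide by it. This gives $R\lest(\xi/\xi')^\alpha R'$, and hence $(\xi/\xi')^\alpha\ge\lambda$.

It follows that $R\xi^{-\alpha}<p$ whenever $R<\lambda t$. At such rates the user is eventually served only when the rival's rate is $0$. Therefore
\[
\EE[R\,h(R/\lambda)]\ge\xi\ge\lambda^{1/\alpha}\,\EE[R'h(R')].
\]
Letting $\eta\to0$ gives \eqref{eq:o2} at $t$. Right-continuity extends it to all $t\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:order}]
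The relation $\succeq_\alpha$ is transitive by definition. Given $S=\{j_1<\dots<j_s\}$, replace $j_1$ by $1$, then $j_2$ by $2$, and so on. This proves part 1. Part 2 and the case $\alpha<1$ follow from step 2 above and from sufficiency. Finally, \eqref{eq:o2} implies $\max R\ge\lambda\max R'$, so equal peak rates force $\lambda=1$. Then $R\lest R'$ and $\EE R\ge\EE R'$, so the distributions agree.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:np}]
We reduce from deciding whether a graph with vertices $1,\dots,n$ and edges $1,\dots,m$ has an independent set of size $k$, where $1\le k\le n$ and $m\ge1$. Let $a_{ie}=1$ if vertex $i$ lies on edge $e$, and $a_{ie}=0$ otherwise. Put $a_{i0}=0$.

\emph{The cell.} There is a user $0$, a \emph{vertex user} for each vertex, and $n$ identically distributed \emph{sensors} for each edge. Thus $K=1+n+mn$. Put $b=n-k$. Every feasible set contains at least $k$ vertex users and at least one sensor of each edge.

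Let $d$ be the denominator of $\alpha$, and let $B$ be the least power of $2^{2d}$ above $10\cdot2^{K^c}$. Choose an integer $L\ge km+2$, with $L=O(km)$, such that $D=B^{(\alpha-1)L}$ satisfies
\begin{equation}\label{eq:D}
D^{1/2}>B^{km+1+2\alpha}.
\end{equation}
Put $q=1/(2K)$, $H_0=B^{-km}$, and $H_e=B^{-k(m-e)-1}$ for $1\le e\le m$. Note that $1/(qH_e)\le B^{km+1}$.

User $0$ has \emph{rank} $0$, the sensors of edge $e$ have rank $e$, and vertex user $i$ has rank $(m+1)(i+1)$. A user of rank $j$ has nominal throughput $z=B^{-Lj}$, so that $z^{1-\alpha}=D^j$. We define its rate to be $Jz^\alpha$, where the nominal index $J$ is given below. Each user other than $0$ \emph{peaks} with probability $q$, and all random choices are independent.
\begin{itemize}
\item User $0$ always has $J=1/H_0$.
\item A sensor of edge $e$ has $J=D^e/(qH_e)$ when it peaks, and $J=1/(2H_0)$ otherwise.
\item Vertex user $i$, of rank $j$, has $J=D^j/q$ when it peaks, and $J=D^{\ell_i-1/2}$ otherwise. Here $\ell_i\in\{0,\dots,m+1\}$ and
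\[
\PP(\ell_i\le e)=B^{-(m-e)-a_{ie}},\qquad 0\le e\le m.
\]
\end{itemize}
The last expression is nondecreasing in $e$, so it defines a distribution. All numbers are rational with polynomially many bits.

\emph{The channels are ordered.} The peak rates are $z/(qH_e)$ for sensors and $z/q$ for vertex users. They decrease with rank, are at most $1/B$, and exceed the off-peak rates of the same user. User $0$ has a constant rate of at least $1$.

Off-peak rates also decrease with rank. Indeed, all sensors have the same off-peak value of $J$, and all off-peak values lie in $[D^{-1/2},D^{m+1/2}]$. The rank of a vertex user exceeds every smaller rank by at least $m+1$, which lowers $z^\alpha$ by a factor of at least $D^{m+1}$. Coupling the peak events now shows that the channels are ordered by rank.

\emph{An independent set gives $T\ge1/2$.} Admit user $0$, all sensors, and the vertex users of an independent set of size $k$. Serve a largest nominal index. For any given user, with probability at least $1/2$ no other user peaks. On that event, by \eqref{eq:D}:
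\begin{itemize}
\item a vertex user is served if it peaks;
\item a sensor of edge $e$ is served if it peaks and all admitted vertex users have $\ell_i\le e$, and the latter has probability at least $H_e$;
\item user $0$ is served if all admitted vertex users have $\ell_i=0$, which has probability $H_0$.
\end{itemize}
Every user thus gets at least half of its nominal throughput. Lemma~\ref{lem:comp} gives $x_0\ge1/2$.

\emph{An admitted edge gives $T\le5/B$.} Let $S$ be feasible and contain both ends of edge $e$. The throughput of a vertex user is at most its mean rate, which is at most $z+D^{m+1/2}z^\alpha\le2z$. So its true index is at least $2^{-\alpha}J$.

Consider an admitted sensor of $e$, with fair throughput $x$ and nominal throughput $z$. Suppose $x>2z/B$. By \eqref{eq:D}, its true index never exceeds
\[
B^\alpha D^eB^{km+1}<2^{-\alpha}D^{e+1/2}.
\]
It is then served only if all admitted vertex users have $\ell_i\le e$. This event has probability at most $B^{-k(m-e)-2}=H_e/B$, so the sensor's peaks contribute at most $z/B$ to its throughput. Its off-peak rate is $z/(2H_0D^e)\le z/B$. Hence $x\le2z/B$, a contradiction.

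So $x\le2z/B$, and the sensor's true index is at least $(B/2)^\alpha/(2H_0)$ in every state. If user $0$ is admitted, it is served in some state. Thus $x_0^{-\alpha}/H_0\ge(B/2)^\alpha/(2H_0)$, which gives $x_0\le4/B$. All other rates are at most $1/B$, so $T(S)\le5/B$.

Since $B/10>2^{K^c}$, an algorithm with ratio $2^{K^c}$ finds an independent set of size at least $k$ whenever one exists.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:gain}]
Scale the rates so that $1/\rho\le\bar R_k\le1$. Let $\boldsymbol x=\boldsymbol x(\cK)$, $T=T(\cK)$ and $E=\sum_kx_k^{1-\alpha}$. Applying \eqref{eq:foc} to the rule that always serves $k$ gives $x_k^{-\alpha}\le\rho E$. Multiplying by $x_k$ and summing over $k$ gives
\begin{equation}\label{eq:Tlow}
T\ge1/\rho.
\end{equation}
If $\alpha>1$, the same bound gives $E\le K(\rho E)^{1-1/\alpha}$. Then $E\le K^\alpha\rho^{\alpha-1}$, and so $x_k\ge1/(K\rho)$ for all $k$.

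Fix a feasible $S$, and let $F=\sum_{k\notin S}x_k^{1-\alpha}$. Using concavity for $\alpha\le1$, and the last bound for $\alpha>1$, we get
\begin{equation}\label{eq:F}
F\le\begin{cases}N^\alpha T^{1-\alpha},&\alpha\le1,\\ N^\alpha\rho^{\alpha-1},&\alpha>1.\end{cases}
\end{equation}

Let $\boldsymbol y=\boldsymbol x(S)$, $A=\{k\in S:y_k>2x_k\}$ and $Y=\sum_{k\in A}y_k$. Then $T(S)\le2T+Y$, and we may assume $Y>0$. Consider a state in which the fair rule of $S$ may serve some $k\in A$ at a positive rate. For every $l\in S\setminus A$,
\[
R_lx_l^{-\alpha}\le2^\alpha R_ly_l^{-\alpha}\le2^\alpha R_ky_k^{-\alpha}<R_kx_k^{-\alpha}.
\]
So in this state the fair rule of $\cK$ serves a user in $A$ or outside $S$, whose index is at least that of $k$. Taking expectations,
\[
\sum_{k\in A}y_kx_k^{-\alpha}\le\sum_{k\in A}x_k^{1-\alpha}+F.
\]
Since $x_k<y_k/2$ on $A$, the left side is at most $2F$.

Put $Z=\max\{1,Y\}$. For $k\in A$ we have $y_k\le\min\{1,Y\}=Y/Z$. H\"older's inequality gives
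\[
Y^{1+\alpha}\le T^\alpha\sum_{k\in A}y_k^{1+\alpha}x_k^{-\alpha}\le2F\,T^\alpha(Y/Z)^\alpha,
\]
that is, $YZ^\alpha\le2FT^\alpha$. Let $G=Y/T$. By \eqref{eq:Tlow}, $G\le\rho Z$.

If $\alpha\le1$, then \eqref{eq:F} gives $GZ^\alpha\le2N^\alpha$. Hence $G\le2N^\alpha$ and $G^{1+\alpha}\le2(N\rho)^\alpha$.

If $\alpha>1$, then $YZ^\alpha\ge Y^\alpha Z$, and \eqref{eq:F} gives $G^\alpha Z\le2N^\alpha\rho^{\alpha-1}$. Hence $G\le2N\rho^{1-1/\alpha}$, and again $G^{1+\alpha}\le2(N\rho)^\alpha$.

In both cases $G\le2\Psi$. As $\Psi\ge1$, we obtain $T(S)\le4\Psi T$.

For the converse, use the cell of Section~\ref{sec:cell} with one pattern and $b$ intruders that all hit it. Lemma~\ref{lem:cell} with $S=\cK$ and $s=b$ gives $T(\cK)\le C_\alpha M/\Psi$. Blocking the intruders gives throughput at least $M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:cell}]
All implied constants depend only on $\alpha$. We first check that
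\begin{equation}\label{eq:par}
\frac\mu M+\frac{M^{1/\alpha}\mu^{1-1/\alpha}}N=O(1/\Psi).
\end{equation}
If $N^\alpha\mu\ge1$, both terms have order $(\mu/N)^{\alpha/(1+\alpha)}$. This has order $N^{-\alpha}$ when $\alpha<1$ and $\rho>N^\alpha$, and order $(N\rho)^{-\alpha/(1+\alpha)}$ otherwise. If $N^\alpha\mu<1$, then $\alpha\ge1$ and $M=1$. The second term is then the larger one, and it has order $1/(N\rho^{1-1/\alpha})$. In each case \eqref{eq:par} follows from \eqref{eq:psi}.

For large $K$ we have $M\le1+K^{\alpha/(1+\alpha)}\le K/8$. So $S$ contains at least $K-M-5b/2\ge K/4$ background users. Their total throughput is at most $\mu$, so one of them has throughput at most $4\mu/K$. An intruder served in the common state has an index at least as large as that user's, and a rate no larger. Its throughput is therefore at most $4\mu/K\le4\nu/s$. The remaining intruders have total throughput at most $\nu$. Hence at least $s/2$ members of $I$ have throughput at most $4\nu/s$.

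In every state whose pattern these members hit, the largest index is at least $\nu^{1-\alpha}(s/4)^\alpha$. If strong user $j$ is never served in such a state, then $x_j\le1/\Psi$. Otherwise $2Mx_j^{-\alpha}\ge\nu^{1-\alpha}(s/4)^\alpha$, and so
\[
x_j\le\frac{4(2M)^{1/\alpha}\nu^{1-1/\alpha}}{s}
=\frac bs\cdot\frac{4(2M)^{1/\alpha}\mu^{1-1/\alpha}}N .
\]
The users that are not strong receive at most $2\mu$ in total. Summing and using \eqref{eq:par} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:eth}]
We use two published results.

(a) \cite[Theorem~1]{manurangsi}. There is a constant $c_0$ such that, under ETH, no polynomial-time algorithm, given an $n$-vertex graph and an integer $k$, distinguishes the following cases. In the \emph{clique case} the graph contains a $k$-clique. In the \emph{sparse case} every $k$ vertices span at most $n^{-1/(\log\log n)^{c_0}}\binom k2$ edges.

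(b) \cite[Theorems~3.6 and~8.2]{hlw}. For every $p$ there is an explicit $8$-regular graph on $\mathbb Z_p^2$ whose nontrivial eigenvalues have absolute value at most $5\sqrt2$. A $t$-step random walk on it from a uniform start stays inside a given set of density $\sigma$ with probability at most $(\sigma+5\sqrt2/8)^t$.

Take an instance of (a) with $n$ large and $k\ge2$. Put $\ell=\lceil\log_2n\rceil$ and $u=k\ell^2$.

\emph{Many edges touch many vertices.} In the sparse case every $k$-set has edge density at most $1/(4\ell^4)$, and by averaging so does every larger set. Suppose that at least $\frac12\binom k2$ edges have all their endpoints in a set $U$. Then $|U|>k$, and
\[
|U|^2\ge2\ell^4k(k-1)\ge u^2.
\]
If $u>n$, counting edges therefore decides the instance. So assume $u\le n$.

\emph{Patterns.} Let $K=n^C$, where the integer constant $C$ is large enough that $b\ge n^2$ and $n^2\le K^{\epsilon/2}$. Identify the vertices with elements of $\mathbb Z_p$ for a prime $p\in[n,2n]$. Put $h=\lceil16p/u\rceil$, so that $h\le17p/u\le p$. To each \emph{seed} $(a,a')\in\mathbb Z_p^2$ attach the block $\{a+ia':1\le i\le h\}$.

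For a uniform seed, these $h$ points are uniform and pairwise independent. By Chebyshev's inequality, the block misses a given set of at least $u$ vertices with probability at most $1/16$.

Choose $t=O(\log n)$ with $0.95^t\le1/\Psi$, which is possible because $\Psi\le K^{1+\gamma}$. For each $t$-step walk in the graph of (b), form a pattern by taking the union of the blocks of its $t+1$ seeds. There are $p^28^t=n^{O(1)}$ patterns, and they have two properties.
\begin{itemize}
\item Every set of at least $u$ vertices meets all but a fraction $1/\Psi$ of the patterns. This follows from (b), since $1/16+5\sqrt2/8<0.95$.
\item Every set of $k$ vertices meets at most a fraction $k(t+1)h/p=O(1/\log n)$ of the patterns. This is a union bound, since each seed of the walk is uniform.
\end{itemize}

\emph{The cell.} Put $r=\lfloor b/n^2\rfloor$ and $s=r\binom k2$. Then $s\le b/2$ and $b/s\le2n^2$. For each edge create $r$ intruders, which hit the patterns that contain an endpoint of that edge. This makes at most $b$ intruders. Add further intruders that hit every pattern, until there are exactly $b+s$. Complete the cell as in Section~\ref{sec:cell}. The construction takes polynomial time. By Lemma~\ref{lem:cell}, $W=(1+o(1))M$, because $\Psi\to\infty$.

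In the clique case, keep the $s$ intruders of the clique's edges and block the other $b$. In each state $(j,\pi)$ whose pattern misses the clique, strong user $j$ is the only admitted user with a positive rate. Hence
\[
T^*\ge(1-O(1/\log n))M\ge(1-\epsilon)W.
\]

In the sparse case, every feasible $S$ contains a set $I$ of $s$ intruders. Take any $s/2$ or more of them. Either one of them hits every pattern, or they come from at least $\frac12\binom k2$ distinct edges and so touch at least $u$ vertices. In both cases they hit all but a fraction $1/\Psi$ of the patterns. Lemma~\ref{lem:cell} gives
\[
T^*\le2C_\alpha n^2M/\Psi\le K^\epsilon W/\Psi.
\]

By (a), the two cases cannot be distinguished in polynomial time. Finally, $T(S)$ for a given $S$ can be computed to any inverse polynomial accuracy by convex programming over the listed states. So an algorithm with ratio $\Psi/K^{2\epsilon}$ would distinguish the cases, and $\epsilon$ can be taken arbitrarily small.
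\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:mono}]
Take the cells above with $\alpha=\beta=\gamma=1$. Then $M=1$ and $\Psi=b$. Number the strong user first, so that $\bar R_1\ge\dots\ge\bar R_K$. We make two changes, and $\bar R_k$ continues to denote the original mean.

First, halve the probability of every state. Give each user $k$ a \emph{private} state of probability $1/(2K)$, in which it has rate $\bar R_k$ and all others have rate $0$. For any $S$, take the old fair point $\boldsymbol z$ as nominal. By \eqref{eq:foc}, $z_k\ge\bar R_k/K$. The old fair rule, extended to the private states, gives user $k$ the throughput
\[
z_k/2+\bar R_k/(2K)\in[z_k/2,\,z_k].
\]
By Lemma~\ref{lem:comp} the new fair throughput lies in the same interval.

Second, multiply all rates of user $k$ by $(2K)^{1-k}$. For $\alpha=1$ this multiplies its fair throughput by the same factor and affects no other user.

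After both changes no throughput has increased, and the strong user keeps at least half of its own. So the optimum is at least $1/2-o(1)$ in the clique case, and $O(K^{\epsilon-1})$ in the sparse case. As $\epsilon$ is arbitrary, this gives the claimed hardness.

It remains to check subspace monotonicity. The private state of user $i$ now supplies it with at least the entire mean rate of any later user. Let $S=\{j_1<\dots<j_s\}$ and $\boldsymbol y\in\cX(S)$. If $j_i=i$, serve user $i$ as the rule for $\boldsymbol y$ does, in the states where its rate is positive. If $j_i>i$, give user $i$ the throughput $y_{j_i}$ from its private state. These assignments do not conflict, so $(y_{j_1},\dots,y_{j_s})\in\cX(\{1,\dots,s\})$.
\end{IEEEproof}

\end{document}
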